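\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\GFM}{\textsf{GFM}}
\newcommand{\IGPOMDP}{\textsf{IState-GPOMDP}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Estimating the Policy-Gradient of Every Finite State Controller\\ from One Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-gradient estimators for POMDPs rely on trajectories longer than the mixing time of the controlled system, and a controller with memory can make that time arbitrarily large. We show that this cost can be avoided. In an unknown finite POMDP, one trajectory of length $T$ yields estimates of the exact average-reward gradient for all finite state controllers at once. The error is of order $m^2/\sqrt T$ for controllers with $m$ internal states, however slowly they mix, and this order is optimal. We also prove a finite-sample bound that is uniform over POMDPs of bounded size whose non-zero probabilities are bounded below. No rank or identifiability condition is needed. The results concern the number of samples: our estimator is not computationally efficient.
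\end{abstract}

\section{Introduction}

An agent in a partially observable Markov decision process (POMDP) often has to remember what it has seen. A finite state controller (FSC) supplies this memory, and its parameters can be trained by following the gradient of the long-term average reward. When the dynamics are unknown, the gradient has to be estimated from experience.

\citet{ab02} introduced \IGPOMDP\ for this purpose. Their convergence result (their Theorems 2 and 3) says that its estimate $\Delta_T$, computed from $T$ steps with discount factor $\beta$, satisfies
\begin{equation}\label{eq:old}
\lim_{\beta\to1}\lim_{T\to\infty}\Delta_T=\nabla\eta ,
\end{equation}
where $\eta$ is the average reward and the inner limit holds with probability one. This concerns only the controller that generated the data. Moreover, both limits are governed by the mixing time of the combined world and controller. A controller that remembers for a long time mixes slowly, even in a trivial world.

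In this paper we strengthen \eqref{eq:old} to a uniform law with a rate. Under the same assumptions, and with no prior knowledge of the world, we construct an estimator for which
\begin{equation}\label{eq:new}
\sup_{\text{controllers}}\frac{\|\widehat{\nabla\eta}-\nabla\eta\|_\infty}{Bm^2}
=O\Bigl(\sqrt{\tfrac{\ln\ln T}{T}}\Bigr)\quad\text{with probability one.}
\end{equation}
Here $m$ is the number of internal states and $B$ bounds the controller's likelihood ratios. The supremum covers all sizes, parameterisations and parameter values. It includes controllers chosen after seeing the data, and controllers whose mixing time is far longer than $T$. In probability the rate is $T^{-1/2}$.

The estimator, \GFM, fits a hidden-state model and differentiates its average reward. The difficulty is that a model can fit the data almost perfectly and still be badly wrong about a slowly mixing controller. Section~\ref{sec:models} determines conditions under which this cannot happen. Section~\ref{sec:data} states \eqref{eq:new} precisely, as Theorem~\ref{th:main}, along with a finite-sample counterpart. Section~\ref{sec:lower} gives lower bounds. All proofs are in the appendix.

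\section{POMDPs and Finite State Controllers}

We use the notation of \citet{ab02}. A prime denotes transposition and $e$ is the vector of ones. The world has finite sets of states $\cS$, actions $\cU$ and observations $\cY$. In state $i$ it emits observation $y$ with probability $\nu(y|i)$, and a reward with mean $r(i)$ drawn from a distribution that depends only on $i$. Action $u$ then moves it to state $j$ with probability $q(j|i,u)$.

An FSC has internal states, or I-states, $1,\dots,m$. On observing $y$ in I-state $g$ it moves to $h$ with probability $\omega(h|\phi,g,y)$, and then takes action $u$ with probability $\mu(u|\theta,h,y)$. The pairs $(i_t,g_t)$ form a Markov chain with matrix
\begin{equation}\label{eq:P}
P_{(i,g),(j,h)}=\sum_{y,u}\nu(y|i)\,\omega(h|\phi,g,y)\,\mu(u|\theta,h,y)\,q(j|i,u).
\end{equation}

\begin{assumption}\label{as:uni}
$P$ has exactly one stationary distribution $\pi$.
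\end{assumption}
\begin{assumption}\label{as:rew}
All rewards lie in $[-R,R]$.
\end{assumption}
\begin{assumption}\label{as:score}
The probabilities $\omega$ and $\mu$ are differentiable in the real parameter vector $(\theta,\phi)$. For some $B>0$, every partial derivative of each probability is, in absolute value, at most $B$ times that probability.
\end{assumption}

These are the assumptions behind \eqref{eq:old}, with $B$ the larger of the two ratio bounds used there. By a \emph{controller} we mean a parameterised FSC satisfying Assumption~\ref{as:score}, together with a value of its parameters. The symbols $m$ and $B$ always refer to the controller in question. Its average reward is
\begin{equation}\label{eq:eta}
\eta=\lim_{N\to\infty}\frac1N\sum_{t<N}\E\,r(i_t),
\end{equation}
and $\nabla$ is the gradient in $(\theta,\phi)$. Assumption~\ref{as:uni} makes $\eta$ independent of the initial state.

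\subsection{Approaches Based on Mixing}

\IGPOMDP\ extends the memoryless algorithm of \citet{bb01}. Finite-sample analyses of that algorithm \citep{bb02,gbb04}, and of recent truncated estimators \citep{jpx26}, are expressed in terms of mixing rates.

A small example shows that \eqref{eq:old} is not uniform. Let the world pay $R$ after action 1 and nothing after action 0, and write $s(\phi)=1/(1+\exp(-\phi))$. The controller has one I-state for each action. It switches from 0 to 1 with probability $\varepsilon s(\phi)$, and back with probability $\varepsilon/2$. At $\phi=0$ the gradient is $R/8$ for every $\varepsilon$. With probability at least $1-T\varepsilon$ no switch occurs in $T$ steps, and then $|\Delta_T|\le RT\varepsilon$ for every $\beta$.

Other methods evaluate many policies from the same data. The uniform bounds of \citet{kmn00} are exponential in the horizon. \citet{hw23} estimate the average reward of a memoryless policy with mean squared error $O(T^{-2/(2+\tau\zeta)})$, where $\tau$ bounds the mixing times and $\zeta$ bounds the log importance weights. That rate is minimax when the number of world states is unrestricted. Spectral methods recover the POMDP itself at rate $T^{-1/2}$, under rank and ergodicity conditions \citep{ala16}. We know of no earlier bound for general finite POMDPs with hidden state that is uniform over controllers regardless of their mixing times.

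\section{Gradients from Inexact Models}\label{sec:models}

A \emph{model} $w=(\lambda,\nu,q,r)$ is a finite POMDP over $\cY$ and $\cU$, with mean rewards $r$ and initial distribution $\lambda$. Its \emph{support} consists of its state set and the positions of its non-zero probabilities. Given a controller, let $\eta(w)$ be the limit \eqref{eq:eta} in the model, started from $i_0\sim\lambda$ and $g_0=1$. This limit exists without Assumption~\ref{as:uni}, and Appendix~\ref{ap:complex} shows that it is differentiable.

We first compare models on the same states, with rewards bounded by $R$. Call $\tilde w$ \emph{$\delta$-close} to $w$ if each probability differs by at most $\delta$ times its value in $w$, and each mean reward differs by at most $\delta R$.

\begin{theorem}\label{th:close}
Let $w$ and $\tilde w$ have $n$ states and rewards bounded by $R$, and let $\tilde w$ be $\delta$-close to $w$. Then for every controller,
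\[
|\eta(\tilde w)-\eta(w)|\le48Rnm\,\delta,\qquad
\|\nabla\eta(\tilde w)-\nabla\eta(w)\|_\infty\le384BR(nm)^2\delta .
\]
\end{theorem}

The first inequality is essentially known \citep{oc93,so03}. We obtain the second by applying the usual spanning-forest formula to complex probabilities.

\subsection{Comparing Models through Their Predictions}

With hidden states, two models can explain the data equally well while having unrelated supports. What a trajectory reveals is the following. A \emph{word} of length $|a|=t\ge0$ is a sequence $a=(y_1,u_1,\dots,y_t,u_t)$. Define the \emph{prediction}
\[
\Psi_a(w)=\lambda'M_{y_1u_1}\cdots M_{y_tu_t}\,r,\qquad M_{yu}=[\nu(y|i)q(j|i,u)]_{ij}.
\]
This is the probability of the observations when the actions are imposed, multiplied by the expected reward that follows. Let $c_a$ be the probability that the controller, started in I-state 1 and fed the observations of $a$, issues the actions of $a$. Expanding $P^t$ gives
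\begin{equation}\label{eq:expand}
\E\,r(i_t)=\sum_{|a|=t}c_a\Psi_a(w).
\end{equation}
Call two models \emph{equivalent} if all their predictions agree. By \eqref{eq:expand}, equivalent models give every controller the same average reward and the same gradient.

The next theorem makes this quantitative. Let $\cM(n,p)$ be the set of models with at most $n$ states in which every non-zero probability is at least $p$, and let
\[
d_L(w,\tilde w)=\max_{|a|\le L}|\Psi_a(w)-\Psi_a(\tilde w)|.
\]
From here on, constants may depend on $|\cY|$ and $|\cU|$.

\begin{theorem}\label{th:pred}
For each $n$ there are positive integers $L=L(n)$ and $k=k(n)$, and for each $p\in(0,1]$ a constant $C=C(n,p)$, such that for all $w,\tilde w\in\cM(n,p)$ and every controller,
\[
\|\nabla\eta(\tilde w)-\nabla\eta(w)\|_\infty\le CBm^k\,d_L(w,\tilde w).
\]
\end{theorem}

Thus predictions over a fixed horizon control every gradient, with a Lipschitz constant polynomial in $m$. This holds even where the hidden parameters cannot be recovered from the predictions. The proof uses resolution of singularities, a tool that \citet{wa09} applied to non-identifiable statistical models.

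\section{Gradients from a Single Trajectory}\label{sec:data}

The data come from a fixed \emph{behaviour controller}, which satisfies Assumption~\ref{as:uni} and gives every action probability at least some $\mu_0>0$. Softmax action distributions have the latter property, so a trajectory collected for \IGPOMDP\ with a softmax policy can be reused.

Uniformly random actions are a valid choice whenever some controller satisfies Assumption~\ref{as:uni}. In that case some pair $(i,g)$ is reachable from every pair. Hence $i$ is reachable from every world state under random actions, and their stationary distribution is unique.

Let $w_0$ be the true world, with $\lambda$ equal to the stationary distribution of $i_t$ under the behaviour controller. Then $\nabla\eta=\nabla\eta(w_0)$ for every controller satisfying Assumption~\ref{as:uni}. The trajectory itself may start anywhere.

\subsection{The \GFM\ Algorithm}

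Let $r_t$ be the reward observed in state $i_t$, and let $\mu_t=\mu(u_t|\theta,g_{t+1},y_t)$ be the behaviour probability of the action taken. For a word $a$ of length $l<T$, set
\[
X_{t,a}=\frac{\mathbf 1\{(y_t,u_t,\dots,y_{t+l-1},u_{t+l-1})=a\}}{\mu_t\cdots\mu_{t+l-1}}\;r_{t+l},
\qquad
\widehat\Psi_{T,a}=\frac1T\sum_{t=0}^{T-1-l}X_{t,a}.
\]
Long words have noisy estimates, so we down-weight them and measure the misfit of a model by
\[
D_T(w)=\max_{|a|<T}\frac{|\widehat\Psi_{T,a}-\Psi_a(w)|}{|a|!}.
\]

Minimising $D_T$ over all models is unsafe. It may replace a zero probability by a tiny one, and some controller will be sensitive to the change. We instead search a list of classes within which good predictions force closeness in the sense of Theorem~\ref{th:close}.

\begin{lemma}\label{le:list}
There is a list $K_1,K_2,\dots$ of non-empty compact sets of models, depending only on $\cY$ and $\cU$, with these properties.
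\begin{enumerate}
\item Every model is equivalent to a member of some $K_b$.
\item The members of $K_b$ share one support, on $n_b$ states.
\item There is a constant $C_b$ with $\|w-\tilde w\|_\infty\le C_b\,d_{2n_b}(w,\tilde w)$ for all $w,\tilde w\in K_b$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg}, which we call \GFM\ for Gradients of Fitted Models, uses the first class that the data do not reject. Selection from an enumeration of closed hypotheses is a classical device; see \citet{dp94}. The last step is linear algebra on a known finite chain and needs no further interaction with the world.

\begin{algorithm}[h]
\caption{\GFM, for a list of compact classes $K_1,K_2,\dots$}\label{alg}
\begin{algorithmic}[1]
\STATE Run the behaviour controller for $T$ steps and form the estimates $\widehat\Psi_{T,a}$.
\STATE Find the least $b\le T$ with $\min_{w\in K_b}D_T(w)\le T^{-1/3}$. If there is none, set $b=1$.
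\STATE Let $\hat w_T$ minimise $D_T$ over $K_b$.
\STATE For any requested controller, return $\nabla\eta(\hat w_T)$.
\end{algorithmic}
\end{algorithm}

\subsection{Uniform Convergence of \GFM}

Our main result requires no knowledge of $|\cS|$, of $R$, or of any mixing time.

\begin{theorem}\label{th:main}
Run \GFM\ with the list of Lemma~\ref{le:list} in any finite POMDP satisfying Assumption~\ref{as:rew}. Let
\[
\cE_T=\sup\frac{\|\nabla\eta(\hat w_T)-\nabla\eta\|_\infty}{Bm^2},
\]
where the supremum is over all controllers, of every size, that satisfy Assumption~\ref{as:uni}. There is a constant $C$, depending only on the world and the behaviour controller, such that
\[
\limsup_{T\to\infty}\sqrt{\frac{T}{\ln\ln T}}\;\cE_T\le C\quad\text{w.p.1},
\qquad
\limsup_{T\to\infty}\Pr\Bigl(\cE_T>C\sqrt{x/T}\Bigr)\le\exp(-x)\quad\text{for all }x\ge1 .
\]
The same bounds hold for $\sup|\eta(\hat w_T)-\eta|/m$.
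\end{theorem}

The mixing of the behaviour controller enters $C$, but with uniformly random actions this is a property of the world alone. Because the bound is simultaneous, one trajectory serves an entire run of gradient ascent, including line searches, restarts and changes of $m$. \citet{ab02} suggested that fitting a model first might save samples. Theorem~\ref{th:main} and the two-state example show that the saving over \IGPOMDP\ is unbounded within a single world.

Like \eqref{eq:old}, Theorem~\ref{th:main} is asymptotic for each fixed world. Given bounds on the size of the world and on its smallest probability, a single class suffices and the guarantee holds at every $T$.

\begin{theorem}\label{th:finite}
Fix $n$, $p$ and $R$. Run \GFM\ with uniformly random actions, taking every $K_b$ to be the set of models in $\cM\bigl(n,(p/|\cU|)^n/n\bigr)$ with rewards bounded by $R$. There is a constant $C=C(n,p)$ with the following property. Let the world have at most $n$ states, satisfy Assumption~\ref{as:rew}, and have all non-zero entries of $\nu$ and $q$ at least $p$. Then for all $T\ge1$ and $x\ge1$, with probability at least $1-\exp(-x)$,
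\[
\|\nabla\eta(\hat w_T)-\nabla\eta\|_\infty\le CBR\,m^{k(n)}\sqrt{x/T}
\]
simultaneously for all controllers satisfying Assumption~\ref{as:uni}.
\end{theorem}

\section{The Cost of Internal State}\label{sec:lower}

One family of problems shows that the dependence on $m$ is real. The world has hidden modes $0,1,\dots,d$ and starts in mode 0. Mode 0 emits $y=0$ and the other modes emit $y=1$. From mode 0 the world enters mode $j\ge1$ with probability $x_j/d$, and otherwise stays. It remains in mode $j$ with probability $x_j$, and otherwise returns to mode 0. The numbers of ones between successive zeros, which we call \emph{runs}, are therefore independent, with
\[
\Pr(\text{run}\ge t)=S_t:=\frac1d\sum_{j=1}^dx_j^t .
\]
The actions are 0 and 1, and they do not affect the mode. The state also records the last action, and the reward is $R$ times that action. There are $2d+2$ states.

The controller waits for a long run, in the spirit of the finite-memory tests of \citet{hc70}. It has $m=l+3$ I-states: counters $0,\dots,l$, \texttt{fail} and \texttt{on}. It takes action 1 in \texttt{on} and action 0 elsewhere.
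\begin{itemize}
\item On $y=1$, a counter below $l$ advances with probability $s(\phi)$ and otherwise moves to \texttt{fail}. The other I-states do not change.
\item On $y=0$, counter $l$ moves to \texttt{on}, while the other counters and \texttt{fail} move to counter 0. The I-state \texttt{on} moves to counter 0 with probability $\varepsilon>0$ and otherwise stays.
\end{itemize}

\begin{theorem}\label{th:lower}
For each $d\ge1$ there is $\gamma_d>0$ such that the following hold for every learner, even one that chooses its actions adaptively. All controllers mentioned have $B=1$ and satisfy Assumption~\ref{as:uni}.
\begin{enumerate}
\item[(a)] Let $m\ge d+3$ and $T\ge m^{2d}$. There are a controller with $m$ I-states, and two worlds with $2d+2$ states and non-zero probabilities at least $1/(6d)$, such that in one of these worlds the gradient estimate after $T$ steps has error at least $\gamma_dRm^{d+1}/\sqrt T$ with probability at least $1/4$.
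\item[(b)] Let $m_T$ be integers with $4\le m_T\le\sqrt T$ for large $T$. There is a fixed four-state world in which, with probability at least $1/4$, for infinitely many $T$ the estimate for some controller with $m_T$ I-states has error at least $\gamma_1Rm_T^2/\sqrt T$.
\end{enumerate}
\end{theorem}

By (b), the order $m^2/\sqrt T$ in Theorem~\ref{th:main} is optimal. By (a), the exponent in Theorem~\ref{th:finite} must satisfy $k(n)\ge\lfloor n/2\rfloor$ for $n\ge4$. A similar gap between pointwise and uniform rates occurs for finite mixtures \citep{hk18}, and our proof borrows the moment-matching method used for such problems. Appendix~\ref{ap:lower} also shows that Theorem~\ref{th:finite} fails without the bound $p$.

\section{Conclusion}

In a finite POMDP, the experience needed to estimate a controller's gradient is bounded in terms of the world and the number of I-states, whatever the controller's mixing time. One trajectory serves all controllers, at the optimal order $m^2/\sqrt T$.

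This has a price. We give no efficient implementation of the fitting step, and our constants are not explicit. Unlike the constants in mixing-based bounds, they depend on the number of world states. Open problems include efficient fitting for useful classes of worlds, and whether $k(n)$ can be taken linear in $n$.

\appendix
\section{Proofs}

\subsection{Complex Perturbations and Theorem~\ref{th:close}}\label{ap:complex}

Fix a model $w$ with at most $n$ states and rewards bounded by $R$. Fix a controller, write $c=(\omega,\mu)$ for its table of probabilities, and put
\[
\rho=\frac1{8nm}.
\]
Let $\cN(w)$ be the set of \emph{complex} arrays that are $\rho$-close to $w$ and in which every distribution still sums to one. Define $\cN(c)$ in the same way. Zero probabilities remain zero, and holomorphy refers to the affine space of arrays with these zeros and sums. On $\cN(w)\times\cN(c)$, formula \eqref{eq:P} defines a complex matrix $P$ with unit row sums. For $0<\beta<1$ let
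\[
\eta_\beta=(1-\beta)\sum_{i,j,h}\lambda(i)\,\bigl[(I-\beta P)^{-1}\bigr]_{(i,1),(j,h)}\,r(j).
\]

\begin{lemma}\label{le:complex}
On $\cN(w)\times\cN(c)$ the matrix $I-\beta P$ is invertible and $|\eta_\beta|\le3R$. As $\beta\to1$, $\eta_\beta$ converges uniformly to a rational function $\eta_1$ with no poles on this set. At real points $\eta_1$ is the average reward.
\end{lemma}

\begin{proof}
A \emph{forest} $F$ is an acyclic set of arcs between pairs $(i,g)$, with at most one arc leaving each pair. Its weight $P(F)$ is the product of the entries of $P$ on its arcs. Write $F:v\to\tilde v$ if the path from $v$ in $F$ terminates at $\tilde v$. With $\xi=\beta/(1-\beta)$ we have $(I-\beta P)/(1-\beta)=I+\xi(I-P)$. The matrix-forest theorem \citep{ca02} says that the determinant of this matrix and the $(v,\tilde v)$ entry of its adjugate are, respectively,
\begin{equation}\label{eq:forest}
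\sum_F\xi^{|F|}P(F)\qquad\text{and}\qquad\sum_{F:v\to\tilde v}\xi^{|F|}P(F).
\end{equation}
These are polynomial identities in the off-diagonal entries, so they hold for complex $P$ with unit row sums.

Each non-zero factor in \eqref{eq:P} has argument at most $\arcsin\rho\le2\rho$ in absolute value. Each entry of $P$ is therefore either identically zero, or non-zero with argument at most $8\rho=1/(nm)$ in absolute value. A forest has fewer than $nm$ arcs, so
\[
\operatorname{Re}P(F)\ge\cos(1)\,|P(F)|\ge|P(F)|/2 .
\]
The empty forest has weight 1, so the determinant is non-zero. For fixed $v$, each forest contributes to exactly one $\tilde v$. Hence every row of $(1-\beta)(I-\beta P)^{-1}$ has absolute sum at most 2, and $|\eta_\beta|\le2(1+\rho)^2R\le3R$.

As $\xi\to\infty$, the ratios of the sums in \eqref{eq:forest} converge to the same ratios restricted to the largest forests of non-zero weight. The limiting denominator has positive real part on the compact set $\cN(w)\times\cN(c)$, so the convergence is uniform. At real points the limit \eqref{eq:eta} exists because the chain is finite, and it equals the Abel limit $\eta_1$.
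\end{proof}

By Assumption~\ref{as:score} and Gr\"onwall's inequality along coordinate lines, a controller probability that vanishes at one parameter value vanishes at all of them. Nearby parameters thus give tables in $\cN(c)$, so $\eta(w)$ is differentiable.

Fix one coordinate of $(\theta,\phi)$ and let $\dot c$ be the derivative of $c$ in that coordinate. Then $c+\zeta\dot c\in\cN(c)$ for complex $|\zeta|\le\rho/B$. For $v\in\cN(w)$ and $0<\beta\le1$ define
\[
F_\beta(v)=\frac{d}{d\zeta}\,\eta_\beta(v,c+\zeta\dot c)\Big|_{\zeta=0}.
\]
At real $v$, $F_1(v)$ is the chosen coordinate of $\nabla\eta(v)$. Cauchy's estimate and Lemma~\ref{le:complex} give
\begin{equation}\label{eq:F}
|F_\beta|\le3RB/\rho=24BRnm,\qquad F_\beta\to F_1\text{ uniformly on }\cN(w).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:close}]
If $\delta\ge\rho$, apply the bounds $3R$ and $24BRnm$ to each model separately. If $0<\delta<\rho$, then $w+\zeta(\tilde w-w)\in\cN(w)$ for $|\zeta|\le\rho/\delta$. By the Schwarz lemma, a holomorphic function bounded by $M$ on this disc changes by at most $2M\delta/\rho=16Mnm\delta$ between $\zeta=0$ and $\zeta=1$. Apply this to $\eta_1$ and to $F_1$.
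\end{proof}

\subsection{Proof of Theorem~\ref{th:pred}}

Scaling both reward vectors by one factor scales both sides equally, so we may take $R=1$. There are finitely many pairs of supports, so we may fix one pair. Let $X$ be the complex affine space of pairs of arrays whose probabilities vanish off these supports and whose distributions sum to one. Let $K\subset X$ be the compact set of real pairs with supported probabilities at least $p$ and rewards in $[-1,1]$.

Let $\mathcal I$ be the ideal of polynomials on $X$ generated by all the differences
\[
f_a(v,\tilde v)=\Psi_a(v)-\Psi_a(\tilde v).
\]
By Hilbert's basis theorem, the $f_a$ with $|a|\le L$ generate $\mathcal I$ for some $L$. If $\mathcal I=0$, the two models are equivalent and there is nothing to prove.

\emph{Step 1: monomial coordinates.} We use the principalisation theorem \citep[see also][Chapter 3]{hi64,ko07}. For a non-zero polynomial ideal $\mathcal I$ on $X$, it provides a complex manifold $\widetilde X$, a proper surjective holomorphic map $\sigma:\widetilde X\to X$, and an integer $k_0$ with the following property. Every point of $\widetilde X$ is the origin of a chart, with coordinates $z$, on which the functions $f\circ\sigma$, $f\in\mathcal I$, generate the same ideal of holomorphic functions as one monomial $z^\alpha$ with $|\alpha|\le k_0$. Neither $L$ nor $k_0$ depends on $p$.

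Rescale each chart so that it contains the closed polydisc of radius 2. Since $\sigma^{-1}(K)$ is compact, finitely many of the open unit polydiscs cover it. On the corresponding polydiscs of radius 2, the map $\sigma$ is $C_1$-Lipschitz in the maximum norm for some $C_1\ge1$, and
\begin{equation}\label{eq:mono}
|z^\alpha|\le C_2\max_{|a|\le L}|f_a(\sigma(z))|
\end{equation}
for some $C_2$. These constants were chosen without reference to any controller.

Now take $(w,\tilde w)\in K$ and write it as $\sigma(z^0)$, with $z^0$ in one of the unit polydiscs. Fix a controller and a coordinate of its gradient. Let $\mathbb D$ be the open polydisc about $z^0$ of radius $\epsilon=p\rho/C_1\le1$. Then $\sigma$ maps $\mathbb D$ into $\cN(w)\times\cN(\tilde w)$. Writing $\sigma(z)=(v,\tilde v)$, put
\[
G_\beta(z)=F_\beta(v)-F_\beta(\tilde v).
\]
By \eqref{eq:F}, $G_\beta$ is holomorphic and bounded by $48Bnm$ on $\mathbb D$.

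\emph{Step 2: $z^\alpha$ divides $G_1$.} A holomorphic function $G$ on $\mathbb D$ is divisible by $z^\alpha$ exactly when
\begin{equation}\label{eq:div}
\frac{\partial^tG}{\partial z_j^t}=0\ \text{ on }\mathbb D\cap\{z_j=0\}\qquad\text{for all $j$ and }0\le t<\alpha_j .
\end{equation}
These conditions are preserved by uniform limits.

Suppose first that $\beta<1/2$. The complex matrices $P$ have absolute row sums at most $(1+\rho)^4<2$. The Neumann series and the polynomial identity \eqref{eq:expand} therefore give the uniformly convergent expansion
\[
\eta_\beta=(1-\beta)\sum_{t\ge0}\beta^t\sum_{|a|=t}c_a\Psi_a .
\]
By Cauchy's estimate it may be differentiated term by term in the direction $\dot c$. The coefficients $c_a$ are the same for both models. So $G_\beta$ is a uniform limit of linear combinations of the $f_a\circ\sigma$, and it satisfies \eqref{eq:div}.

At a fixed point of $\mathbb D$, each derivative of $G_\beta$ in \eqref{eq:div} is a rational function of $\beta$. It has no poles in $(0,1)$, by Lemma~\ref{le:complex}. Since it vanishes on $(0,1/2)$, it vanishes on $(0,1)$. Letting $\beta\to1$ and using \eqref{eq:F} proves \eqref{eq:div} for $G_1$.

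\emph{Step 3: bounding the quotient.} In coordinate $j$, take the circle about $z^0_j$ of radius $3\epsilon/4$ if $|z^0_j|\le\epsilon/2$, and of radius $\epsilon/4$ otherwise. On this circle $|z_j|\ge\epsilon/4$. On the product of the circles, the holomorphic function $G_1/z^\alpha$ is thus bounded by $48Bnm(4/\epsilon)^{k_0}$. By the mean value property, the same bound holds at $z^0$. With \eqref{eq:mono},
\[
|G_1(z^0)|\le48Bnm\Bigl(\frac{32C_1nm}{p}\Bigr)^{k_0}C_2\,d_L(w,\tilde w).
\]
The left side is the absolute difference in the chosen gradient coordinate. Take $k=k_0+1$, and maximise $L$, $k$ and $C$ over the pairs of supports.\qed

\subsection{Proof of Lemma~\ref{le:list}}

We first recall why two $n$-state models with $d_{2n}(w,\tilde w)=0$ are equivalent \citep{pa71}. Let $V_t\subseteq\mathbb R^{2n}$ be the span of the row vectors $(\lambda'M_a,-\tilde\lambda'\tilde M_a)$ with $|a|\le t$, where $M_a$ is the product of matrices along $a$. These spaces increase with $t$, and they stay constant once two consecutive ones agree. So $V_{2n}$ contains all of them. By hypothesis $V_{2n}$ annihilates the column vector formed from $r$ and $\tilde r$, and hence all predictions agree.

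Fix a support on $n$ states. The set $\Omega$ of models with exactly this support is semialgebraic, and $\Phi=(\Psi_a)_{|a|\le2n}$ is a polynomial map on it. We use two standard facts \citep[Chapters 6 and 7]{vd98}.
\begin{itemize}
\item Definable choice: there is a semialgebraic map $\chi:\Phi(\Omega)\to\Omega$ such that $\Phi\circ\chi$ is the identity.
\item $C^1$ cell decomposition: the domain of a semialgebraic map is a finite union of embedded $C^1$ submanifolds, on each of which the map is $C^1$.
\end{itemize}
Each point of such a submanifold has a compact neighbourhood $V$ within the submanifold on which $\chi$ is Lipschitz. Countably many of these sets cover $\Phi(\Omega)$. The images $\chi(V)$ are compact subsets of $\Omega$, and they have property 3 because $w=\chi(\Phi(w))$ on them. Every $w\in\Omega$ is equivalent to $\chi(\Phi(w))$, which lies in one of the images. Listing the images for all of the countably many supports proves the lemma.\qed

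\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:finite}}

In this subsection $P$ and $\pi$ belong to the behaviour controller. Put $Z=(I-P+e\pi')^{-1}$, which exists by Assumption~\ref{as:uni}. Let $\kappa\ge1$ be its largest absolute row sum.

\begin{lemma}\label{le:conc}
There is a constant $C_0$, depending only on $\mu_0$ and an upper bound for $\kappa$, such that for all $T\ge1$ and $x\ge1$,
\[
\Pr\Bigl(\max_{N\le T}N\,D_N(w_0)>C_0R\sqrt{Tx}\Bigr)\le\exp(-x).
\]
Consequently $\limsup_T\sqrt{T/\ln\ln T}\,D_T(w_0)\le2C_0R$ with probability one.
\end{lemma}

\begin{proof}
Let $\cF_t$ be generated by $(i_t,g_t)$ and everything at earlier times. Fix a word $a$ of length $l$, and set $f(i,g)=(M_ar)(i)$. The weights in $X_{t,a}$ cancel the action probabilities one step at a time, so $\E[X_{t,a}\mid\cF_t]=f(i_t,g_t)$. Also $|f|\le R$ and $\pi'f=\Psi_a(w_0)$.

The variable $X_{t,a}$ is $\cF_{t+l+1}$-measurable and bounded by $R\mu_0^{-l}$. Hence
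\[
X_{t,a}-f(i_t,g_t)=\sum_{j=0}^{l}\bigl(\E[X_{t,a}\mid\cF_{t+j+1}]-\E[X_{t,a}\mid\cF_{t+j}]\bigr),
\]
and for each $j$ the summands are martingale differences in $t$. Next put $v=Zf$, so that $|v|\le\kappa R$ and $(I-P)v=f-(\pi'f)e$. Writing $v_t=v(i_t,g_t)$,
\[
f(i_t,g_t)-\Psi_a(w_0)=\bigl(v_{t+1}-\E[v_{t+1}\mid\cF_t]\bigr)+v_t-v_{t+1}.
\]

Sum both identities over $t<N$, and recall that $\widehat\Psi_{N,a}$ omits the last $l$ terms. We find that $N(\widehat\Psi_{N,a}-\Psi_a(w_0))$ is a sum of $l+2$ martingales with increments bounded by $A_l=2\kappa R\mu_0^{-l}$, plus a remainder bounded by $(l+1)A_l$.

Let $J=|\cY||\cU|$ and $x_l=x+(l+1)\ln(8J)$. By the maximal form of Azuma's inequality, each martingale exceeds $A_l\sqrt{2Tx_l}$ in absolute value at some $N\le T$ with probability at most $2\exp(-x_l)$. The sum of these probabilities over all words and martingales is at most
\[
\sum_{l\ge0}2(l+2)J^l(8J)^{-l-1}\exp(-x)\le\exp(-x).
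\]
Outside these events, for all $N\le T$,
\[
N\,D_N(w_0)\le\sup_{l\ge0}\frac{(l+2)A_l\,(1+\sqrt{2Tx_l})}{l!}\le C_0R\sqrt{Tx},
\]
because $l!$ grows faster than any exponential. For the last claim, take $T=2^j$ and $x=2\ln j$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b^*$ be the least index such that $K_{b^*}$ contains a model $w^*$ equivalent to $w_0$, and put $n=n_{b^*}$. Since $D_T(w^*)=D_T(w_0)$, Lemma~\ref{le:conc} shows that almost surely $K_{b^*}$ passes the test in step 2 for all large $T$.

If $b<b^*$, the open sets $\{w:\Psi_a(w)\ne\Psi_a(w_0)\}$ cover the compact set $K_b$. So there are $L_b$ and $\epsilon_b>0$ with $d_{L_b}(w,w_0)\ge\epsilon_b$ throughout $K_b$. For $T>L_b$,
\[
\min_{w\in K_b}D_T(w)\ge\epsilon_b/L_b!-D_T(w_0),
\]
and almost surely $K_b$ is rejected for all large $T$. Thus, with probability one, \GFM\ selects $b^*$ from some time on.

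Whenever it selects $b^*$ and $T>2n$, we have $D_T(\hat w_T)\le D_T(w^*)$, and therefore
\[
\|\hat w_T-w^*\|_\infty\le C_{b^*}\,d_{2n}(\hat w_T,w^*)\le2C_{b^*}(2n)!\,D_T(w_0).
\]
By compactness and the common support, the non-zero probabilities in $K_{b^*}$ are at least some $p^*>0$, and the rewards are bounded by some $R^*\ge1$. Relative to $R^*$, the model $\hat w_T$ is then $\delta$-close to $w^*$ with $\delta=\|\hat w_T-w^*\|_\infty/p^*$.

Every controller satisfying Assumption~\ref{as:uni} has $\eta=\eta(w^*)$ and $\nabla\eta=\nabla\eta(w^*)$. Theorem~\ref{th:close} therefore bounds both suprema in Theorem~\ref{th:main} by
\[
\frac{768R^*n^2C_{b^*}(2n)!}{p^*}\,D_T(w_0).
\]
The probability of selecting $b^*$ tends to one, so both conclusions follow from Lemma~\ref{le:conc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
We may assume that some controller satisfies Assumption~\ref{as:uni}, so that the chain under random actions has one recurrent class. Its non-zero transition probabilities are at least $p/|\cU|$. Some state has stationary mass at least $1/n$, and it reaches every recurrent state in fewer than $n$ steps. The non-zero entries of $\lambda$ are therefore at least $(p/|\cU|)^n/n$, and $w_0$ lies in the class being searched.

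The possible transition matrices of this chain form a finite union of compact sets, one for each support with a single recurrent class. Since $\kappa$ is continuous on each, it is bounded in terms of $n$ and $p$. So is $C_0$, as $\mu_0=1/|\cU|$.

For $T>L(n)$, the inequality $D_T(\hat w_T)\le D_T(w_0)$ gives $d_L(\hat w_T,w_0)\le2L!\,D_T(w_0)$. Theorem~\ref{th:pred} and Lemma~\ref{le:conc} then give the result. For $T\le L$, the error is at most $48BRnm$ by \eqref{eq:F}, so it suffices that $C\ge48n\sqrt L$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

\emph{The gradient.} Use the world and controller of Section~\ref{sec:lower} with $l=m-3$. Clearly $B=1$. Every joint state can reach mode 0 with last action 0 and counter 0, so Assumption~\ref{as:uni} holds.

Divide time into cycles, each starting with an observation $y=0$. The controller is \texttt{on} either for a whole cycle or for none of it. Between cycles it switches on with probability $s(\phi)^lS_l$ and off with probability $\varepsilon$. The length of a cycle is independent of whether the controller is on during it. Hence, with $z=s(\phi)^lS_l/\varepsilon$,
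\[
\eta=\frac{Rz}{1+z},\qquad\frac{d\eta}{d\phi}\Big|_{\phi=0}=\frac{Rl}{2}\,\frac{z}{(1+z)^2}.
\]
Suppose two worlds have $S_l\le\tilde S_l\le2S_l$, and choose $\varepsilon=2^{-l-1}S_l$. At $\phi=0$ we have $z=2$ and $\tilde z=2\tilde S_l/S_l\in[2,4]$. On $[2,4]$ the derivative of $z/(1+z)^2$ is at most $-1/50$. The two gradients therefore differ by at least
\begin{equation}\label{eq:gap}
\frac{Rl}{50}\Bigl(\frac{\tilde S_l}{S_l}-1\Bigr).
\end{equation}

\emph{The two worlds.} Fix $x\in[1/4,1/3]$ and $0<\delta\le1/(4l)$. For $j=1,\dots,d$ let
\[
x_j=x\Bigl(1+\delta\cos\frac{(2j+1)\pi}{d}\Bigr),\qquad
\tilde x_j=x\Bigl(1+\delta\cos\frac{2j\pi}{d}\Bigr).
\]
These lie in $[3/16,5/12]$, so all non-zero probabilities are at least $1/(6d)$. By the binomial theorem,
\[
\tilde S_t-S_t=x^t\sum_v\binom tv\delta^vH_v,\qquad
H_v=\frac1d\sum_{j=1}^d\Bigl(\cos^v\frac{2j\pi}d-\cos^v\frac{(2j+1)\pi}d\Bigr).
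\]
Expand $\cos^v$ in complex exponentials. The coefficients are non-negative and sum to one, and $H_v$ is twice the sum of those whose frequency is an odd multiple of $d$. Thus $0\le H_v\le2$, with $H_v=0$ for $v<d$ and $H_d=2^{2-d}$. Using $\binom tv\le\binom td\binom{t-d}{v-d}$ for $d\le v\le t$, we get
\begin{equation}\label{eq:S}
2^{2-d}\binom td\delta^dx^t\;\le\;\tilde S_t-S_t\;\le\;2(t\delta)^d(1+\delta)^tx^t .
\end{equation}
Since $l\delta\le1/4$, we have $S_l\le2x^l$ and $\tilde S_l/S_l\le\bigl(\frac{1+\delta}{1-\delta}\bigr)^l\le2$. Also $l\ge\max(d,m/4)$ and $\binom ld\ge(l/d)^d$. By \eqref{eq:gap} and \eqref{eq:S}, the gradients differ by at least $g_dRm^{d+1}\delta^d$, where $g_d>0$ depends only on $d$.

\emph{Indistinguishability.} In the first world a run has length $t$ with probability $S_t-S_{t+1}\ge\frac12(3x/4)^t$. By \eqref{eq:S}, the corresponding probability in the second world differs from this by at most $2(t+1)^d\delta^d(5x/4)^t$. The $\chi^2$ divergence between the run distributions is therefore at most
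\[
8\delta^{2d}\sum_{t\ge0}(t+1)^{2d}(25/36)^t=:A_d\,\delta^{2d}.
\]
Choose $a_d\in(0,4^{-d}]$ with $A_da_d^2\le1/2$, and set $\delta^d=a_d/\sqrt T$. The condition $T\ge m^{2d}$ ensures that $\delta\le1/(4l)$.

Everything the learner sees in $T$ steps is determined by the first $T$ runs and its own randomness. The Kullback--Leibler divergence between the two laws of its data is thus at most $TA_d\delta^{2d}\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Put $\gamma_d=g_da_d/2$. No estimate is at distance less than $\gamma_dRm^{d+1}/\sqrt T$ from both gradients, so the two error probabilities sum to at least $1/2$. This proves (a).

\emph{A fixed world.} For $d=1$ a world is specified by the single number $x_1$, and the pair above is $x(1-\delta)$, $x(1+\delta)$. Take $m=m_T$. In world $x_1$, let $E_T$ be the event that the error is at least $\gamma_1Rm_T^2/\sqrt T$ for one of the at most two controllers attached to pairs containing $x_1$. We have shown that
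\[
{\Pr}_{x(1-\delta)}(E_T)+{\Pr}_{x(1+\delta)}(E_T)\ge1/2\qquad\text{for all }x\in[1/4,1/3].
\]
Draw the world at random, with $\ln x_1$ uniform on $[\ln\frac14,\ln\frac13]$. Integrating the last inequality over $\ln x$ gives $\Pr(E_T)\ge1/4-O(\delta)$, and $\delta\to0$. Hence $\Pr(E_T\text{ infinitely often})\ge\limsup_T\Pr(E_T)\ge1/4$. The same bound must hold for some fixed $x_1$, which proves (b).\qed

Finally, take $d=l=1$, $x_1=\epsilon$ and $\tilde x_1=2\epsilon$. By \eqref{eq:gap} the gradients differ by at least $R/50$. In both worlds, the first $T$ observations are all zero with probability at least $1-2T\epsilon$. Letting $\epsilon\to0$ shows that no vanishing error bound can be uniform over all four-state worlds, so Theorem~\ref{th:finite} needs the bound $p$.

\end{document}
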